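\documentclass[pra,notitlepage,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\IO}{\mathrm{IO}}
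\newcommand{\MIO}{\mathrm{MIO}}
\newcommand{\DIO}{\mathrm{DIO}}
\newcommand{\bC}{\mathbf C}
\newcommand{\bS}{\mathbf S}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Incoherent Operations Distill within Two Co-bits of the Maximal Class:\\
A Coherence-Distinguishability Duality for Arbitrary Finite Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much coherence can be kept while a quantum state is being identified? The known coherence-distinguishability duality is an upper bound for orthogonal pure states. It is attained by maximally incoherent operations (MIO), whose individual branches may create coherence. We prove that in every finite dimension incoherent operations (IO), which create none in any branch, lose at most two co-bits when the target is a maximally coherent state. Every MIO that outputs a classical outcome and $c+2$ approximate co-bits can be replaced by an IO that outputs $c$. For no input and no outcome does this lower the probability of obtaining that outcome and passing the test for the target. It follows that IO can discriminate any finite ensemble optimally and leave $\lfloor\log_2(1/\mu)\rfloor-2$ perfect co-bits, where $\mu$ is the largest diagonal entry of the projector onto the support of the ensemble. No MIO leaves more than $\log_2(1/\mu)$. For many copies this gives the duality as an equality, and it determines the zero-error distillable coherence of every mixed state under IO. We also find the error exponent at all rates above the zero-error rate, which was only partly known even for MIO. Examples show that one co-bit must sometimes be lost. The proof is an existence argument based on an inequality for random pavings of a positive matrix.
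\end{abstract}

\maketitle

\section{Introduction}

Complementarity limits how much of the wave character and of the particle character of a quantum system can appear in one experiment~\cite{Bohr}. In a two-path interferometer the limit reads $D^2+V^2\le1$, with $D$ the distinguishability of the paths and $V$ the fringe visibility~\cite{Englert}. With more paths, visibility is replaced by a measure of coherence, and path information by the success of a state discrimination task~\cite{Bera,Bagan}.

Liu, Zhu, Yin and Wang~\cite{LZYW} took this relation out of the interferometer. They asked how many coherent bits (co-bits) survive when an ensemble $\Omega$ is discriminated optimally by a free operation of the resource theory of coherence. For $k$ equiprobable orthogonal pure states in dimension $d$ they proved
\begin{equation}\label{eq:old}
\bC_{\MIO}(\Omega)+\bS(\Omega)\le\log d .
\end{equation}
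Here $\bC_{\MIO}$ measures the surviving coherence, $\bS=\log k$ counts the classical bits obtained, and logarithms are binary. They showed that Fourier states give equality, and they asked for an extension to arbitrary ensembles and for a link with uncertainty relations.

The choice of free operations matters here. The channel that saturates Eq.~\eqref{eq:old} measures its input and then prepares a new coherent state. It is a maximally incoherent operation (MIO)~\cite{Aberg} because, on incoherent inputs, the coherence prepared in different branches cancels. To say that coherence has been \emph{kept}, one would like a protocol that creates none in any branch. Such protocols form the class of incoherent operations (IO)~\cite{BCP}.

Much less is known about IO than about MIO, even when nothing has to be discriminated. The two classes distill coherence at the same rate when the error vanishes asymptotically~\cite{WY,Regula}. One-shot distillation under MIO is a semidefinite program~\cite{Regula}. The general protocols for IO come from privacy amplification~\cite{Zhao,HFW}. They match MIO on $n$ copies up to $O(\log n)$ co-bits at fixed error~\cite{HFW}, but their guarantees contain a loss that diverges as the error goes to zero. For exact distillation from mixed states, the deterministic problem was solved for the smaller class of strictly incoherent operations~\cite{LiuZhou}, and for IO there is a criterion for success with nonzero probability~\cite{LiuZhouSun}. Recently Lin, Li and Fang~\cite{LLF} found the zero-error rate under MIO and dephasing-covariant operations. For these two classes they also found the error exponent above a critical rate, and at all rates for states of positive zero-error rate, a condition that no full-rank state meets. This leaves a basic question: how much is lost when coherence may not be created in any branch, and no additional error is tolerated?

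In this work we show that the loss is at most two co-bits when the target is a maximally coherent state (Theorem~\ref{thm:main}). The bound does not depend on the finite dimension, the input, the error, or the measurement performed at the same time. It fixes, up to two co-bits, the number of perfect co-bits that survive optimal discrimination of any finite ensemble, and for many copies it yields a duality that is an equality (Theorem~\ref{thm:duality}). It also gives the zero-error distillation rate under IO, and the error exponent under both IO and MIO at every rate above the zero-error rate (Theorem~\ref{thm:exponent}).

We then examine the boundary cases. For equiprobable orthogonal pure states, Eq.~\eqref{eq:old} acquires a lower bound of the form familiar from entropic uncertainty relations (Proposition~\ref{prop:uncertainty}). For certain pairs of Fourier states, IO must lose at least one co-bit (Proposition~\ref{prop:gap}). The worst-case loss is therefore one or two co-bits; we do not decide which.

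\section{State discrimination with a coherent output}

All systems are finite dimensional and carry a fixed basis $\{\ket z\}$. We write $\Delta$ for dephasing in this basis and $\cI$ for the set of diagonal states. The maximally coherent state of dimension $m$ is $\ket{\Psi_m}=m^{-1/2}\sum_{h=1}^m\ket h$, with projector $\Psi_m$. By $c$ co-bits we mean $\Psi_{2^c}$, where $c\ge0$ is an integer.

A channel is in MIO if it maps $\cI$ into $\cI$. It is in IO if it has Kraus operators with at most one nonzero entry in each column. It is dephasing covariant (DIO) if it commutes with $\Delta$~\cite{CG,MS}. Both IO and DIO are contained in MIO.

An ensemble $\Omega=\{(p_j,\rho_j)\}_{j=0}^{k-1}$ consists of states of a $d$-dimensional system $A$ and probabilities $p_j>0$. Its average state is $\hat\omega=\sum_jp_j\rho_j$. Its optimal guessing probability is $P_{\rm suc}(\Omega)=\max\sum_jp_j\tr(M_j\rho_j)$, where the maximum is over positive operator-valued measures (POVMs) $\{M_j\}$.

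Following Ref.~\cite{LZYW}, a \emph{discrimination channel} $\cN_{A\to BA'}$ writes an outcome $y$ into a classical register $B$ and leaves a quantum system $A'$. We allow $A'$ any dimension $m$. For $m=1$ every POVM can be performed by IO~\cite{LZYW}, because all Kraus operators $\ket y\!\bra v$ are incoherent. For general $m$ we describe the channel by its \emph{success operators}
\begin{equation}
G_y(\cN):=\cN^\dg(\proj y\ox\Psi_m).
\end{equation}
Thus $\tr[G_y(\cN)\rho]$ is the probability that, on input $\rho$, the outcome is $y$ and $A'$ passes the test $\Psi_m$. Ordinary distillation is the case of a single outcome.

\section{Simulating maximally incoherent discrimination}

Our main result identifies the achievable success operators up to a factor of four in $m$.

\begin{theorem}[Two co-bits suffice]\label{thm:main}
Let $m\ge1$ be an integer and let $\{G_y\}$ be finitely many positive semidefinite operators on $A$ with $G:=\sum_yG_y\le I$. Consider discrimination channels with $\dim A'=m$ and
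\begin{equation}\label{eq:dominate}
G_y(\cN)\ge G_y\quad\text{for all }y .
\end{equation}
(i) If such a channel exists in $\MIO$, then $\Delta(G)\le I/m$.\\
(ii) If $\Delta(G)\le I/(4m)$, then such a channel exists in $\IO$. When there is a single outcome, it can be taken in $\IO\cap\DIO$.

In particular, for every discrimination channel $\cN\in\MIO$ with $\dim A'=4m$ there is $\cN'\in\IO$ with $\dim A'=m$ and $G_y(\cN')\ge G_y(\cN)$ for all $y$.
\end{theorem}

Since Eq.~\eqref{eq:dominate} is an operator inequality, the same $\cN'$ works for all inputs. The proof occupies Appendices~\ref{app:paving}--\ref{app:main}, and we outline it here.

The essential case is that $G=VV^\dg$ projects onto the range of an isometry $V$. Split the incoherent basis into $m$ parts. On part $h$ choose a matrix $T_h$ with $T_h^\dg V=I$, so that each part alone determines a vector in the range of $V$. Then
\begin{equation}
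\frac1{\sqrt m}\sum_{h=1}^m\ket h\ox T_h^\dg\ :\ V\ket\phi\longmapsto\ket{\Psi_m}\ox\ket\phi .
\end{equation}
The name of the part becomes a perfect maximally coherent state, and the input reappears in the second register. Composing with any rank-one measurement of that register gives incoherent Kraus operators.

The difficulty is that this map need not be a contraction. We prove that the parts and the matrices can be drawn at random so that
\begin{equation}\label{eq:load}
\mathbb E\ \frac1m\sum_{h=1}^mT_hT_h^\dg\le I ,
\end{equation}
which is the condition for all these maps to be branches of one channel. There is no slack in Eq.~\eqref{eq:load}, since equality is forced on the range of $V$.

We test Eq.~\eqref{eq:load} against one positive matrix at a time and weight each partition by a product of principal minors. The resulting sum is a mixed determinant~\cite{BB}, which Leake and Ravichandran used to study pavings~\cite{LR}. We estimate it by a variant of the barrier argument with which Marcus, Spielman and Srivastava solved the Kadison--Singer problem~\cite{MSS}. Those works bound extreme eigenvalues for one partition, whereas we bound the expected inverse of the paved matrix. For a single random subset, determinantal weights are known to give pseudoinverses that are unbiased and have bounded second moment~\cite{AB,DW}. Here the $m$ subsets must be disjoint.

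To state the consequence for distillation, let $C^\eps_{\cO}(\rho)$ be the largest integer $c$ such that some channel in the class $\cO$ maps $\rho$ to a state $\tau$ with $\tr(\tau\Psi_{2^c})\ge1-\eps$. The hypothesis-testing coherence is
\begin{equation*}
C_H^\eps(\rho):=-\log\min_{\substack{0\le G\le I\\ \tr(G\rho)\ge1-\eps}}\|\Delta(G)\|_\infty .
\end{equation*}
Theorem~\ref{thm:main} with a single outcome gives the following at once.

\begin{corollary}\label{cor:distill}
For every state $\rho$, every $\eps\in[0,1)$ and every class $\cO$ with $\IO\cap\DIO\subseteq\cO\subseteq\MIO$,
\begin{equation}
\lfloor C_H^\eps(\rho)\rfloor-2\le C^\eps_{\cO}(\rho)\le\lfloor C_H^\eps(\rho)\rfloor .
\end{equation}
\end{corollary}

The upper bound, like part (i) of the theorem, is the standard argument of Ref.~\cite{Regula}. The lower bound has the same $\eps$ and no correction that depends on it. Distillable coherence equals the secret randomness that can be extracted after incoherent preprocessing~\cite{HFW}, so the corollary applies to that task too, including perfect secrecy.

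\section{Duality for arbitrary ensembles}

We first demand that both the discrimination and the coherent output be exact.

\begin{definition}[Exact post-discrimination coherence]
For $\cO\in\{\IO,\MIO\}$, let $\bC^0_\cO(\Omega)$ be the largest integer $c$ for which a discrimination channel $\cN\in\cO$ guesses $j$ with probability $P_{\rm suc}(\Omega)$ and satisfies $\tr_B\cN(\rho_j)=\Psi_{2^c}$ for all $j$.
\end{definition}

The quantity in Eq.~\eqref{eq:old} is more permissive. It is $\bC_{\MIO}(\Omega)=\log\max\sum_jp_j[1+C_R(\tr_B\cN(\rho_j))]$, where $C_R$ is the robustness of coherence and $\cN\in\MIO$ discriminates optimally with $A'\cong A$. There the output may be mixed and may depend on $j$.

Let $\Pi$ project onto the support of $\hat\omega$, and put
\begin{gather*}
\mu:=\max_z\bra z\Pi\ket z,\qquad \bS_0(\Omega):=\log\tr\Pi,\\
\bH(\Omega):=-\log\max_z\frac{\bra z\Pi\ket z}{\tr\Pi}\le\log d .
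\end{gather*}
The term $\bS_0$ is the order-zero version of the entropy $\bS(\Omega)=S(\hat\omega)$ that measures distinguishability in Refs.~\cite{JS,LZYW}. For $k$ orthogonal pure states it equals $\log k$. For other ensembles it measures the size of the occupied space and can exceed the accessible information. The term $\bH$ is the min-entropy of that space over the incoherent basis.

\begin{theorem}[Exact duality relation]\label{thm:duality}
For every finite ensemble $\Omega$,
\begin{equation}\label{eq:oneshot}
\Big\lfloor\log\frac1\mu\Big\rfloor-2\le\bC^0_{\IO}(\Omega)\le\bC^0_{\MIO}(\Omega)\le\Big\lfloor\log\frac1\mu\Big\rfloor .
\end{equation}
Hence, for $\cO\in\{\IO,\MIO\}$,
\begin{gather}
\bH(\Omega)-3<\bC^0_\cO(\Omega)+\bS_0(\Omega)\le\bH(\Omega),\label{eq:sandwich}\\
\lim_{n\to\infty}\frac1n\bC^0_\cO(\Omega^{\ox n})+\bS_0(\Omega)=\bH(\Omega).\label{eq:equality}
\end{gather}
\end{theorem}

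The proof is in Appendix~\ref{app:duality}. The total shared by the two resources is $\bH(\Omega)$, and it reaches $\log d$ exactly when $\Pi$ has constant diagonal. The upper bound holds even if nothing is measured, and the lower bound holds for any prescribed POVM. So, for a fixed perfect target, reading the label costs at most two co-bits. The rest of the trade-off is already fixed by the space that the ensemble occupies.

For an ensemble with one member $\rho$, Eq.~\eqref{eq:equality} says that the zero-error distillable coherence under IO is
\begin{equation}\label{eq:C0}
C_0(\rho):=-\log\max_z\bra z\Pi_\rho\ket z ,
\end{equation}
with $\Pi_\rho$ the support projector. This is the value found for MIO and DIO in Ref.~\cite{LLF}. Finitely many copies of $\rho$ can therefore be turned by IO into a perfect co-bit, with certainty, if and only if the support of $\rho$ contains no basis vector.

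We now allow errors. Given a POVM $\bM=\{M_y\}$, an ideal protocol reproduces its statistics and outputs $\Psi_m$. The fidelity between the ideal and the actual joint states of the label, $B$ and $A'$ is
\begin{equation*}
F(\cN)=\Big(\sum_{j,y}p_j\sqrt{\tr(M_y\rho_j)\tr[G_y(\cN)\rho_j]}\Big)^2 .
\end{equation*}
Let $\eps_\cO(\Omega,\bM,c)$ be the infimum of $1-F(\cN)$ over $\cN\in\cO$ with $m=2^c$.

For $0<\alpha<1$ let $D_\alpha(\omega\|\sigma)=\frac1{\alpha-1}\log\tr(\omega^\alpha\sigma^{1-\alpha})$. Its minimum over $\sigma\in\cI$ has the closed form~\cite{Rastegin,CG}
\begin{equation}\label{eq:Calpha}
C_\alpha(\omega)=\frac{\alpha}{\alpha-1}\log\sum_z\bra z\omega^\alpha\ket z^{1/\alpha}.
\end{equation}
In terms of the R\'enyi entropies $S_\alpha$ this reads
\begin{equation}\label{eq:renyi}
C_\alpha(\omega)+S_\alpha(\omega)=S_{1/\alpha}\!\left(\frac{\Delta(\omega^\alpha)}{\tr\omega^\alpha}\right)\le\log d .
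\end{equation}
The limit of $C_\alpha$ as $\alpha\to0$ is Eq.~\eqref{eq:C0}, and its limit as $\alpha\to1$ is $C_1(\omega)=S(\Delta(\omega))-S(\omega)$.

\begin{theorem}[Error exponent]\label{thm:exponent}
Let $\Omega$ be a finite ensemble, $\bM_n$ any finite POVMs on $A^{\ox n}$, $\cO\in\{\IO,\MIO\}$ and $R>0$. Put $\eps_n=\eps_\cO(\Omega^{\ox n},\bM_n,\lceil nR\rceil)$.\\
(i) If $R<C_0(\hat\omega)$, then $\eps_n=0$ for all large $n$.\\
(ii) If $R>C_0(\hat\omega)$, then
\begin{equation}\label{eq:exponent}
\lim_{n\to\infty}-\frac1n\log\eps_n=\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\big[C_\alpha(\hat\omega)-R\big].
\end{equation}
(iii) $\eps_n\to0$ if $R<C_1(\hat\omega)$, and $\eps_n\to1$ if $R>C_1(\hat\omega)$.\\
For ordinary distillation the same holds under $\DIO$.
\end{theorem}

For ordinary distillation under MIO and DIO, Eq.~\eqref{eq:exponent} is the formula of Ref.~\cite{LLF}. Theorem~\ref{thm:exponent} removes their restriction to high rates or to states with $C_0>0$, and it shows that IO attains the formula while performing any measurement. By part (iii), the rate of Ref.~\cite{WY} also survives any measurement. With vanishing error, co-bits and $\bS(\Omega)$ thus add up to exactly $S(\Delta(\hat\omega))$, for arbitrary priors.

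\section{Boundary cases of the duality}

We return first to the ensembles of Eq.~\eqref{eq:old}. The proofs for this section are in Appendix~\ref{app:boundary}.

\begin{proposition}\label{prop:uncertainty}
Let $\Omega$ consist of $k$ equiprobable orthonormal vectors $\ket{\psi_j}$, and let $\kappa=\max_{z,j}|\langle z|\psi_j\rangle|^2$. Then
\begin{align*}
\log\frac1\kappa-3&<\bC^0_{\IO}(\Omega)+\bS(\Omega)\\
&\le\bC_{\MIO}(\Omega)+\bS(\Omega)\le\log d .
\end{align*}
\end{proposition}

The term $\log(1/\kappa)$ has the form of the Maassen--Uffink bound~\cite{MU}. There a small overlap forces uncertainty, and here it guarantees that co-bits and classical bits can be collected together. For maximally coherent states $\kappa=1/d$. Thus \emph{every} orthogonal family of such states comes within three bits of saturating Eq.~\eqref{eq:old}, by an IO with a perfect output.

Exact saturation by IO with such an output can fail, already for two Fourier states.

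\begin{proposition}\label{prop:gap}
Let $d$ be a multiple of $3$, $\zeta=e^{2\pi i/3}$, and $\ket{\psi_j}=d^{-1/2}\sum_z\zeta^{jz}\ket z$ for $j=0,1$. The transformation $\proj{\psi_j}\mapsto\proj j\ox\Psi_m$ for both $j$ is possible under $\MIO$ if and only if $m\le d/2$. Under $\IO$ it requires $m\le2d/5$. Consequently, for each $c\ge3$ there is an ensemble with $\bC^0_{\MIO}=c$ and $\bC^0_{\IO}\le c-1$.
\end{proposition}

The factor four in Theorem~\ref{thm:main} therefore cannot be replaced by a number below $5/4$.

The same pair at $d=3$ shows the effect of acting on many copies. Here $\mu=2/3$, so one copy leaves no perfect co-bit. From $n$ copies an IO reads all $n$ classical bits and leaves at least $\lfloor n\log(3/2)\rfloor-2$ perfect co-bits, which is positive from $n=6$ on. The average state has no $2\times2$ principal submatrix of rank one. By Ref.~\cite{LRA}, strictly incoherent operations distill nothing from it even with vanishing error, so our results cannot extend to that class.

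\section{Conclusion}

For a maximally coherent target, forbidding the creation of coherence in each branch costs at most two co-bits, at every error and together with any measurement. This determines the zero-error rate and the error exponent of distillation under incoherent operations. It also turns the coherence-distinguishability duality, with co-bits counted by distillation, into an asymptotic equality for all finite ensembles.

Three questions remain. The first is whether one co-bit always suffices. The second is whether the random partition can be found efficiently, since our proof only shows that it exists. The third is how IO and MIO compare when the coherent output may depend on the label, as in $\bC_{\MIO}$, for which we have added only a lower bound.

\appendix
\onecolumngrid

\section{Random pavings of a positive matrix}\label{app:paving}

Fix an integer $m\ge1$. A \emph{paving} of $[N]=\{1,\dots,N\}$ is an ordered tuple $\pi=(S_1,\dots,S_m)$ of disjoint, possibly empty sets with union $[N]$. For an $N\times N$ matrix $L$, let $L[S]$ be the principal submatrix on $S$, with $\det L[\emptyset]=1$. Let $L_\pi$ be obtained from $L$ by setting to zero every entry whose row and column lie in different parts. Then $\det L_\pi=\prod_h\det L[S_h]$.

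A polynomial with real coefficients is \emph{real stable} if it does not vanish when all its variables have positive imaginary part. Differentiating in one variable, or fixing one variable at a real value, turns a real stable polynomial into a real stable polynomial or into zero~\cite[Lemma~2.4]{Wagner}. The same is therefore true of taking the coefficient of a power of one variable. A real stable polynomial in one variable has only real roots.

The first lemma compares taking a coefficient with evaluating at a point.

\begin{lemma}\label{lem:step}
Let $f(t,w)$ be real stable, of degree at most $m$ in $t$, and let $g(w)$ be the coefficient of $t^{m-1}$ in $f$. Let $w_0$ be real and suppose that $a(t):=f(t,w_0)$ has degree $m$ and that all its $m+1$ coefficients are positive. If $\xi>0$ satisfies $\xi a'(\xi)/a(\xi)\ge m-\frac12$, then
\begin{equation}
\frac{g'(w_0)}{g(w_0)}\ge\frac{\partial_wf(\xi,w_0)}{f(\xi,w_0)} .
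\end{equation}
\end{lemma}

\begin{proof}
The polynomial $a$ is real stable with positive coefficients, so $a(t)=a_m\prod_{i=1}^m(t+r_i)$ with all $r_i>0$. Put $s=\sum_ir_i$. The hypothesis gives
\begin{equation}
\frac{s}{\xi+s}\le\sum_i\frac{r_i}{\xi+r_i}=m-\frac{\xi a'(\xi)}{a(\xi)}\le\frac12 ,
\end{equation}
and hence $s\le\xi$.

Let $b(t)=\partial_wf(t,w_0)$, and fix $t$ with $\operatorname{Im}t>0$. The polynomial $w\mapsto f(t,w)$ does not vanish at $w_0$, and by stability its zeros $w_l$ satisfy $\operatorname{Im}w_l\le0$. Therefore
\begin{equation}
\operatorname{Im}\frac{b(t)}{a(t)}=\operatorname{Im}\sum_l\frac1{w_0-w_l}\le0 .
\end{equation}
Suppose that the real rational function $b/a$ has a pole at $-r$ with leading term $\gamma/(t+r)^\ell$. Taking $t=-r+\delta e^{i\varphi}$ and $\delta\downarrow0$ shows that $\gamma\sin(\ell\varphi)\ge0$ for all $\varphi\in(0,\pi)$. This forces $\ell=1$ and $\gamma>0$. Since $\deg b\le m$, we can write
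\begin{equation}
\frac{b(t)}{a(t)}=\gamma_0+\sum_{i=1}^m\frac{\gamma_i}{t+r_i},\qquad\gamma_1,\dots,\gamma_m\ge0 .
\end{equation}
The coefficient of $t^{m-1}$ in $a$ is $g(w_0)=a_ms$. Multiplying the last display by $a(t)$ shows that the coefficient of $t^{m-1}$ in $b$ is $g'(w_0)=\gamma_0a_ms+a_m\sum_{i\ge1}\gamma_i$. As $s\le\xi<\xi+r_i$,
\begin{equation}
\frac{g'(w_0)}{g(w_0)}=\gamma_0+\sum_{i=1}^m\frac{\gamma_i}{s}\ge\gamma_0+\sum_{i=1}^m\frac{\gamma_i}{\xi+r_i}=\frac{b(\xi)}{a(\xi)} .
\end{equation}
\end{proof}

\begin{lemma}[Paving inequality]\label{lem:paving}
Let $L>0$ be an $N\times N$ matrix, and let $X=\diag(\xi_1,\dots,\xi_N)>0$ satisfy
\begin{equation}\label{eq:barrier}
\xi_z\bra z(L+X)^{-1}\ket z\ge1-\frac1{2m}\qquad\text{for all }z .
\end{equation}
Draw a paving $\pi$ with probability proportional to $\det L_\pi$. Then
\begin{equation}
\mathbb E\,(L_\pi)^{-1}\ge m\,(L+X)^{-1}.
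\end{equation}
\end{lemma}

\begin{proof}
Fix $Y\ge0$ and define
\begin{equation}\label{eq:p}
p(x_0,x_1,\dots,x_N)=\det\big(L+x_0Y+\diag(x_1,\dots,x_N)\big)=\sum_{S\subseteq[N]}\det\big((L+x_0Y)[S]\big)\prod_{z\notin S}x_z .
\end{equation}
The coefficients are real. If all variables have positive imaginary part, the matrix has positive definite imaginary part and is invertible. So $p$ is real stable.

Let $q_0=p^m$. For $j=1,\dots,N$ let $q_j$ be the coefficient of $x_j^{m-1}$ in $q_{j-1}$. It is a polynomial in $x_0,x_{j+1},\dots,x_N$, of degree at most $m$ in each $x_z$ with $z>j$. All principal minors of $L$ are positive. Hence, at $x_0=0$, every monomial in $x_{j+1},\dots,x_N$ with exponents in $\{0,\dots,m\}$ has a positive coefficient in $q_j$. In particular $q_j\neq0$, so $q_j$ is real stable. It is positive at the point $x^*$ given by $x_0=0$ and $x_z=\xi_z$.

We claim that
\begin{equation}\label{eq:induction}
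\partial_i\ln q_j(x^*)\ge\partial_i\ln q_0(x^*)\qquad\text{for all }i\in\{0,j+1,\dots,N\}.
\end{equation}
This is trivial for $j=0$. Assume it for $j-1$. The case $i=j$ and Eq.~\eqref{eq:barrier} give
\begin{equation}
\xi_j\,\partial_j\ln q_{j-1}(x^*)\ge m\,\xi_j\bra j(L+X)^{-1}\ket j\ge m-\tfrac12 .
\end{equation}
For $i\in\{0,j+1,\dots,N\}$, regard $q_{j-1}$ as a polynomial in $t=x_j$ and $w=x_i$, with the other variables fixed at $x^*$. Lemma~\ref{lem:step} applies with $\xi=\xi_j$ and $w_0=x^*_i$. It yields $\partial_i\ln q_j(x^*)\ge\partial_i\ln q_{j-1}(x^*)$, which proves Eq.~\eqref{eq:induction}.

Now expand $p^m$ by Eq.~\eqref{eq:p}. A tuple $(S_1,\dots,S_m)$ contributes to $\prod_zx_z^{m-1}$ exactly when each $z$ lies in one of the sets and in no other. Thus $q_N(x_0)=\sum_\pi\det(L+x_0Y)_\pi$. The case $j=N$, $i=0$ of Eq.~\eqref{eq:induction} becomes
\begin{equation}
\mathbb E\,\tr\big[(L_\pi)^{-1}Y_\pi\big]\ge m\tr\big[(L+X)^{-1}Y\big].
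\end{equation}
Since $(L_\pi)^{-1}$ is block diagonal, $Y_\pi$ may be replaced by $Y$. The lemma follows because $Y\ge0$ was arbitrary.
\end{proof}

\section{Splitting a subspace}\label{app:splitting}

Let $V$ be an $N\times r$ matrix with $V^\dg V=I_r$. A \emph{splitting} of $V$ is a tuple $T=(T_1,\dots,T_m)$ of $N\times r$ matrices such that $V^\dg T_h=I_r$ for all $h$, and such that for each $z$ at most one $T_h$ has a nonzero $z$th row. The splittings form a closed set. The \emph{load} of a splitting is
\begin{equation}
Z(T)=\frac1m\sum_{h=1}^mT_hT_h^\dg .
\end{equation}

\begin{lemma}\label{lem:dual}
Suppose that $\Delta(VV^\dg)\le I/(4m)$. For every $N\times N$ matrix $Q>0$ there is a splitting $T$ with $\tr[QZ(T)]\le\tr Q$.
\end{lemma}

\begin{proof}
Put $P=VV^\dg$, $\nu=1/(4m)$ and $\theta=1-2\nu$. Since $\tr P<N$, there is an isometry $W$ with $WW^\dg=I-P\ne0$.

\emph{Step 1: choice of $X$.} For $t\in\mathbb R^N$ let $X_t=\diag(e^{t_1},\dots,e^{t_N})$ and
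\begin{equation}
\Phi(t)=\ln\det\big[W^\dg(Q+X_t)W\big]-\theta\sum_zt_z .
\end{equation}
For any $H>0$ we have $\ln\det(W^\dg HW)\ge\tr[W^\dg(\ln H)W]$, by Jensen's inequality applied to each vector of an eigenbasis of $W^\dg HW$. If $q>0$ is the least eigenvalue of $Q$, then
\begin{equation}
\Phi(t)\ge\sum_z\Big[(1-P_{zz})\ln(q+e^{t_z})-\theta t_z\Big].
\end{equation}
Because $0<\theta<1-P_{zz}$, each summand tends to $+\infty$ as $t_z\to\pm\infty$. So $\Phi$ has a minimizer. Let $X=\diag(\xi_1,\dots,\xi_N)$ be the corresponding matrix and $C=W^\dg(Q+X)W$. The gradient of $\Phi$ vanishes there, which means
\begin{equation}\label{eq:stationary}
\xi_z\bra zWC^{-1}W^\dg\ket z=\theta\qquad\text{for all }z .
\end{equation}

\emph{Step 2: a trace bound.} Multiply Eq.~\eqref{eq:stationary} by $\xi_z$ and sum over $z$. This gives $\|C^{-1/2}W^\dg X\|_2^2=\theta\tr X$, where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. By the Cauchy--Schwarz inequality,
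\begin{equation}
(1-\nu)\tr X\le\tr(W^\dg XW)=\tr\big[(C^{-1/2}W^\dg X)(WC^{1/2})\big]\le\sqrt{\theta\,\tr X\,\tr C}.
\end{equation}
Since $(1-\nu)^2\ge\theta$, we get $\tr X\le\tr C$. Hence
\begin{equation}\label{eq:tracebound}
\tr\big[V^\dg(Q+X)V\big]=\tr Q+\tr X-\tr C\le\tr Q .
\end{equation}

\emph{Step 3: an approximate splitting.} For $H>0$, an isometry $U$ and a vector $v$, completing the square gives
\begin{equation}\label{eq:variational}
\max_{x\in\operatorname{ran}U}\big[2\operatorname{Re}\langle v|x\rangle-\bra xH\ket x\big]=\bra vU(U^\dg HU)^{-1}U^\dg\ket v .
\end{equation}
In particular $H^{-1}\ge U(U^\dg HU)^{-1}U^\dg$. Fix $u>0$ and let $L=Q+uP$. As $W^\dg(L+X)W=C$, we have $(L+X)^{-1}\ge WC^{-1}W^\dg$. So Eq.~\eqref{eq:stationary} implies Eq.~\eqref{eq:barrier}, and by Lemma~\ref{lem:paving} some paving $\pi=(S_1,\dots,S_m)$ satisfies
\begin{equation}\label{eq:goodpaving}
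\tr\big[P(L_\pi)^{-1}\big]\ge m\tr\big[P(L+X)^{-1}\big].
\end{equation}
For $H>0$ and an $N\times r$ matrix $E$, define
\begin{equation}
\cJ_H(E)=\tr(E^\dg HE)+u\|V^\dg E-I_r\|_2^2=ur-\Big(2u\operatorname{Re}\tr(V^\dg E)-\tr\big[E^\dg(H+uP)E\big]\Big).
\end{equation}
Let $T_h$ minimize $\cJ_Q$ among the matrices whose rows vanish outside $S_h$. Applying Eq.~\eqref{eq:variational} column by column, and using Eqs.~\eqref{eq:goodpaving} and~\eqref{eq:tracebound}, we obtain
\begin{align}
\frac1m\sum_h\cJ_Q(T_h)&=ur-\frac{u^2}{m}\tr\big[P(L_\pi)^{-1}\big]\le ur-u^2\tr\big[P(L+X)^{-1}\big]\nonumber\\
&=\min_E\cJ_{Q+X}(E)\le\cJ_{Q+X}(V)\le\tr Q .
\end{align}

\emph{Step 4: the limit.} For each $u$ we have found matrices $T_h$ with disjoint row supports such that
\begin{equation}
\frac1m\sum_h\tr(T_h^\dg QT_h)\le\tr Q,\qquad\frac1m\sum_h\|V^\dg T_h-I_r\|_2^2\le\frac{\tr Q}{u}.
\end{equation}
Since $Q>0$, they are bounded uniformly in $u$. Any limit point as $u\to\infty$ is a splitting with the required property.
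\end{proof}

\begin{lemma}\label{lem:splitting}
Suppose that $\Delta(VV^\dg)\le I/(4m)$. There are finitely many splittings $T^a$ and probabilities $\lambda_a$ with
\begin{equation}
Z:=\sum_a\lambda_aZ(T^a)\le I_N
\qquad\text{and}\qquad
\sum_a\lambda_a\overline{T}{}^a=V,\quad\text{where }\ \overline{T}{}^a:=\frac1m\sum_hT_h^a .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of Hermitian matrices that dominate some convex combination of loads. It is convex, and it is nonempty by Lemma~\ref{lem:dual}. Suppose that $I$ is not in its closure. Then some Hermitian $Q$ satisfies $\tr Q<\inf_{K\in\mathcal K}\tr(QK)$. The set $\mathcal K$ is closed under adding positive semidefinite matrices, so $Q\ge0$. Its elements are positive semidefinite, so the strict inequality persists for $Q+\delta I$ when $\delta>0$ is small. This contradicts Lemma~\ref{lem:dual}.

For each integer $l\ge1$, Carath\'eodory's theorem now gives a convex combination of $N^2+1$ loads that is at most $(1+1/l)I$. Pass to a subsequence along which the weights converge, and drop the terms whose weight tends to zero. The remaining splittings are bounded, so they converge along a further subsequence. The limit satisfies $Z\le I$.

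Since $T_h^{a\dg}V=I_r$, we have $ZV=\sum_a\lambda_a\overline T{}^a$ and $V^\dg ZV=I_r$. Thus $V^\dg(I-Z)V=0$. As $I-Z\ge0$, this forces $ZV=V$, which is the second claim.
\end{proof}

\section{Simulation by incoherent operations}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For $\cN\in\MIO$ the state $\cN(\proj z)$ is diagonal. Hence $\bra zG\ket z\le\tr[\cN(\proj z)(I_B\ox\Psi_m)]=1/m$.

(ii) Let the outcomes be $y=0,\dots,k-1$ and put $r=kd$. Define $\Gamma:\mathbb C^r\to\mathbb C^d$ by $\Gamma\ket{y,i}=\sqrt{G_y}\ket i$. Then $\Gamma\Gamma^\dg=G\le I$, so $\Gamma^\dg\Gamma\le I_r$. Let $V$ be the matrix obtained by stacking $\Gamma$ on top of $4m$ copies of $\sqrt{(I_r-\Gamma^\dg\Gamma)/(4m)}$. It has $N=d+4mr$ rows and satisfies $V^\dg V=I_r$. The first $d$ diagonal entries of $VV^\dg$ are those of $G$, and the others are at most $1/(4m)$. So Lemma~\ref{lem:splitting} applies and provides $\lambda_a$, $T^a$ and $Z$.

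Let $J:\mathbb C^d\to\mathbb C^N$ be the inclusion of the first $d$ coordinates, so that $J^\dg V=\Gamma$. Define
\begin{equation}
K_{a,y,i}=\sqrt{\frac{\lambda_a}{m}}\,\sum_{h=1}^m\ket y_B\ket h_{A'}\,\bra{y,i}T_h^{a\dg}J .
\end{equation}
For each $z$, the vector $T_h^{a\dg}J\ket z$ is nonzero for at most one $h$. Thus each column of $K_{a,y,i}$ has at most one nonzero entry. Moreover
\begin{equation}
\sum_{a,y,i}K_{a,y,i}^\dg K_{a,y,i}=J^\dg ZJ\le I_d .
\end{equation}
Write $I_d-J^\dg ZJ=\sum_l\proj{w_l}$ and add the incoherent Kraus operators $\ket0_B\ket1_{A'}\bra{w_l}$. The result is a discrimination channel $\cN\in\IO$.

We have $K_{a,y,i}^\dg\ket y\ket{\Psi_m}=\sqrt{\lambda_a}\,\ket{t_{a,y,i}}$ with $\ket{t_{a,y,i}}=J^\dg\overline T{}^a\ket{y,i}$. By Lemma~\ref{lem:splitting}, the mean of these vectors is
\begin{equation}
\sum_a\lambda_a\ket{t_{a,y,i}}=J^\dg V\ket{y,i}=\sqrt{G_y}\ket i .
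\end{equation}
A covariance matrix is positive semidefinite, so
\begin{equation}
G_y(\cN)\ge\sum_i\sum_a\lambda_a\proj{t_{a,y,i}}\ge\sum_i\sqrt{G_y}\proj i\sqrt{G_y}=G_y .
\end{equation}

If there is one outcome, follow $\cN$ by a uniformly random cyclic shift of the basis of $A'$. The new channel $\widetilde\cN$ is in IO, and it has the same success operator because shifts fix $\Psi_m$. Every output has uniform diagonal, and diagonal inputs give diagonal outputs. Hence $\Delta(\widetilde\cN(\rho))=I/m=\widetilde\cN(\Delta(\rho))$ for all states $\rho$, so $\widetilde\cN\in\DIO$.

For the last assertion, take $G_y=G_y(\cN)$, apply (i) with $4m$ in place of $m$, and then apply (ii).
\end{proof}

\section{Duality relations}\label{app:duality}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
Let $c=\lfloor\log(1/\mu)\rfloor-2$. An optimal measurement alone is an IO, so $\bC^0_{\IO}(\Omega)\ge0$ and we may assume $c\ge0$. Put $m=2^c$. Let $\{M_y\}$ be any POVM and $G_y=\Pi M_y\Pi$. Then $\sum_yG_y=\Pi$ and $\Delta(\Pi)\le\mu I\le I/(4m)$. By Theorem~\ref{thm:main} there is $\cN\in\IO$ with $\tr[G_y(\cN)\rho]\ge\tr(M_y\rho)$ for all $y$ and all states $\rho$ supported in $\Pi$. The right sides sum to one and the left sides sum to at most one, so equality holds throughout. As $B$ is classical, this means
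\begin{equation}
\cN(\rho)=\sum_y\tr(M_y\rho)\proj y\ox\Psi_m .
\end{equation}
Every $\rho_j$ is supported in $\Pi$. Choosing an optimal POVM gives $\bC^0_{\IO}(\Omega)\ge c$.

Conversely, let $\cN\in\MIO$ satisfy $\tr_B\cN(\rho_j)=\Psi_m$ for all $j$, and let $G=\sum_yG_y(\cN)$. Then $0\le G\le I$ and $\tr(G\hat\omega)=1$. Hence $G\Pi=\Pi$, and so $G\ge\Pi$. Theorem~\ref{thm:main}(i) gives $\mu\le1/m$, which completes Eq.~\eqref{eq:oneshot}.

Equation~\eqref{eq:sandwich} follows from $\bH(\Omega)=\bS_0(\Omega)+\log(1/\mu)$. The support projector of $\Omega^{\ox n}$ is $\Pi^{\ox n}$, whose largest diagonal entry is $\mu^n$. This gives Eq.~\eqref{eq:equality}.
\end{proof}

For approximate protocols, define
\begin{equation}
\beta(\omega,c)=\min\big\{1-\tr(G\omega)\ :\ 0\le G\le I,\ \Delta(G)\le2^{-c}I\big\}.
\end{equation}

\begin{lemma}\label{lem:beta}
For every finite ensemble $\Omega$, finite POVM $\bM$ and integer $c\ge0$,
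\begin{equation}
\beta(\hat\omega,c)\le\eps_{\MIO}(\Omega,\bM,c)\le\eps_{\IO}(\Omega,\bM,c)\le2\beta(\hat\omega,c+2).
\end{equation}
If $\bM$ has one outcome, the outer bounds also hold for $\DIO$.
\end{lemma}

\begin{proof}
Let $\cN\in\MIO$ and $G=\sum_yG_y(\cN)$. The Cauchy--Schwarz inequality gives $F(\cN)\le\tr(G\hat\omega)$, and $\Delta(G)\le2^{-c}I$ by Theorem~\ref{thm:main}(i). This proves the first inequality. The second holds because $\IO\subseteq\MIO$.

For the third, let $G$ attain $\beta=\beta(\hat\omega,c+2)$, and apply Theorem~\ref{thm:main}(ii) to $G_y=\sqrt GM_y\sqrt G$. The Cauchy--Schwarz inequality for $\sqrt{M_y}\sqrt{\rho_j}$ and $\sqrt{M_y}\sqrt G\sqrt{\rho_j}$ gives $\sqrt{\tr(M_y\rho_j)\tr(G_y\rho_j)}\ge|\tr(M_y\sqrt G\rho_j)|$. Summing over $y$ and $j$,
\begin{equation}
\sqrt{F(\cN)}\ge\tr(\sqrt G\,\hat\omega)\ge\tr(G\hat\omega)=1-\beta .
\end{equation}
Hence $1-F(\cN)\le2\beta$. With one outcome, $\cN$ can be taken in DIO.
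\end{proof}

The asymptotics of $\beta$ is a standard composite testing problem, compare Ref.~\cite{LLF}. We derive it from three known facts, in which $\omega,\sigma$ are states and $0\le G_n\le I$.
\begin{itemize}
\item[(a)] For $H_1,H_2\ge0$ and $0<\alpha<1$, $\min_{0\le G\le I}\tr[(I-G)H_1+GH_2]\le\tr(H_1^\alpha H_2^{1-\alpha})$~\cite{ANSV}.
\item[(b)] Let $D_0=\lim_{\alpha\to0}D_\alpha$. If $R>D_0(\omega\|\sigma)$ and $\tr(G_n\sigma^{\ox n})\le2^{-nR}$, then~\cite{Nagaoka,ANSV}
\[
\limsup_{n\to\infty}-\frac1n\log\tr[(I-G_n)\omega^{\ox n}]\le\sup_{0<\alpha<1}\frac{1-\alpha}\alpha\big[D_\alpha(\omega\|\sigma)-R\big].
\]
\item[(c)] If $R$ exceeds the relative entropy $D(\omega\|\sigma)$ and $\tr(G_n\sigma^{\ox n})\le2^{-nR}$, then $\tr(G_n\omega^{\ox n})\to0$~\cite{ON}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Write $\omega=\hat\omega$ and $c_n=\lceil nR\rceil$, and let $E(R)$ be the right side of Eq.~\eqref{eq:exponent}. We use only the outer bounds of Lemma~\ref{lem:beta}, so the argument also covers distillation under DIO.

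(i) If $R<C_0(\omega)$, then $\mu^n\le2^{-c_n-2}$ for large $n$. The test $G=\Pi^{\ox n}$ gives $\beta(\omega^{\ox n},c_n+2)=0$.

(ii) For $t>0$, the minimax theorem and (a) give
\begin{equation}
\min_{0\le G\le I}\max_{\sigma\in\cI}\tr[(I-G)\omega+tG\sigma]\le t^{1-\alpha}\max_{\sigma\in\cI}\tr(\omega^\alpha\sigma^{1-\alpha})=t^{1-\alpha}2^{-(1-\alpha)C_\alpha(\omega)}=:\eta .
\end{equation}
The minimizer satisfies $1-\tr(G\omega)\le\eta$ and $\Delta(G)\le(\eta/t)I$. Choosing $t$ so that $\eta/t=2^{-c}$ yields
\begin{equation}
\beta(\omega,c)\le2^{-\frac{1-\alpha}{\alpha}[C_\alpha(\omega)-c]} .
\end{equation}
This holds for every state, and $C_\alpha(\omega^{\ox n})=nC_\alpha(\omega)$ by Eq.~\eqref{eq:Calpha}. With Lemma~\ref{lem:beta} we get, for all $R>0$,
\begin{equation}\label{eq:direct}
\liminf_{n\to\infty}-\frac1n\log\eps_n\ge E(R).
\end{equation}

For the converse, fix $R'$ with $C_0(\omega)<R'<R$. Let $\cI'$ be the set of incoherent states supported on $\{z:\bra z\omega\ket z>0\}$. The minimum that defines $C_\alpha(\omega)$ is attained in $\cI'$. A test that is feasible for $\beta(\omega^{\ox n},c_n)$ satisfies $\tr(G\sigma^{\ox n})\le2^{-nR}$ for every $\sigma\in\cI'$. With $s=(1-\alpha)/\alpha$, we claim that for each such $\sigma$
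\begin{equation}
\limsup_{n\to\infty}-\frac1n\log\eps_n\le\sup_{s>0}f(s,\sigma),\qquad
f(s,\sigma):=-(1+s)\log\tr\big(\omega^{\frac1{1+s}}\sigma^{\frac s{1+s}}\big)-sR' .
\end{equation}
If $R>D_0(\omega\|\sigma)$, this follows from Lemma~\ref{lem:beta} and (b). Otherwise $R'<D_0(\omega\|\sigma)$, and the supremum is infinite.

The function $f$ is finite and continuous on $(0,\infty)\times\cI'$. It is convex in $\sigma$, because the trace is concave in $\sigma$. It is concave in $s$, because $\alpha\mapsto\log\tr(\omega^\alpha\sigma^{1-\alpha})$ is convex and so is its perspective. As $\cI'$ is compact and convex, Sion's theorem~\cite{Sion} gives $\inf_\sigma\sup_sf=\sup_s\min_\sigma f=E(R')$.

The function $E$ is convex, being a supremum of affine functions. It is finite on $(C_0(\omega),\infty)$, because $C_\alpha\to C_0$ as $\alpha\to0$ and $C_\alpha\le\log d$. So it is continuous there, and letting $R'\uparrow R$ proves (ii).

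(iii) If $R<C_1(\omega)$, then $C_\alpha(\omega)>R$ for $\alpha$ near one, and Eq.~\eqref{eq:direct} gives $\eps_n\to0$. If $R>C_1(\omega)=D(\omega\|\Delta(\omega))$, then (c) with $\sigma=\Delta(\omega)$ gives $\beta(\omega^{\ox n},c_n)\to1$, and hence $\eps_n\to1$.
\end{proof}

\section{Boundary cases}\label{app:boundary}

\begin{proof}[Proof of Proposition~\ref{prop:uncertainty}]
Here $\Pi=\sum_j\proj{\psi_j}$, so $\mu\le k\kappa$, and $\bS(\Omega)=\log k$. The first inequality follows from Eq.~\eqref{eq:oneshot}. Let $c=\bC^0_{\IO}(\Omega)$. Since $2^c\le1/\mu\le d$, the output $\Psi_{2^c}$ can be embedded incoherently in a $d$-dimensional system. Its robustness is $2^c-1$, so $\bC_{\MIO}(\Omega)\ge c$. The last inequality is Eq.~\eqref{eq:old}, proved in Ref.~\cite{LZYW}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The two vectors are orthogonal and $\mu=2/d$. The converse in the proof of Theorem~\ref{thm:duality} shows that MIO requires $m\le d/2$. For such $m$ we adapt the measure-and-prepare channel of Ref.~\cite{LZYW}:
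\begin{equation}
\cN(\rho)=\sum_{j=0}^1\bra{\psi_j}\rho\ket{\psi_j}\,\proj j\ox\Psi_m+\tr[(I-\Pi)\rho]\ \frac{I_B}2\ox\frac{(d/m)I-2\Psi_m}{d-2}.
\end{equation}
It performs the transformation, and it is in MIO because it maps each $\proj z$ to $I/(2m)$.

Now suppose that an IO performs the transformation. After composing with the basis projectors of $B$, each Kraus operator has the form $K=\sum_h\ket j\ket h\bra{v_h}$ for some $j$, where the vectors $v_1,\dots,v_m$ have disjoint supports. Both outputs are pure, so $K\ket{\psi_{1-j}}=0$ and $K\ket{\psi_j}=\gamma_K\ket j\ket{\Psi_m}$. Summing over all Kraus operators, $\sum_K|\gamma_K|^2=2$.

If $\gamma_K\ne0$, put $u_h(z)=\sqrt m\,\langle v_h|z\rangle\langle z|\psi_j\rangle/\gamma_K$. Then
\begin{equation}
\sum_zu_h(z)=1,\qquad\sum_z\zeta^{(1-2j)z}u_h(z)=0,\qquad\|v_h\|^2=\frac dm|\gamma_K|^2\|u_h\|^2 .
\end{equation}
Let $s_h$ be the size of the support of $u_h$. The first two equations force $s_h\ge2$. If $s_h=2$, both nonzero entries have modulus $1/|1-\zeta|=1/\sqrt3$, so $\|u_h\|^2=2/3$. If $s_h=3$, the Cauchy--Schwarz inequality gives $\|u_h\|^2\ge1/3$. In all cases, therefore, $\|u_h\|^2\ge(4-s_h)/3$. Since $\sum_hs_h\le d$,
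\begin{equation}
d=\sum_K\tr(K^\dg K)\ge2\cdot\frac dm\cdot\frac{4m-d}{3},
\end{equation}
which is $m\le2d/5$.

Finally, for $c\ge3$ let $d$ be the multiple of $3$ with $2^{c+1}\le d\le2^{c+1}+2$, and take the two states with equal priors. Then $2^c\le d/2<2^{c+1}$ and $2d/5<2^c$. Hence $\bC^0_{\MIO}=c$ and $\bC^0_{\IO}\le c-1$.
\end{proof}

\end{document}
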